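# A THREE-STEP PROOF OF PARETO STATIONARITY FOR ROWA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ROWA is a multi-task learning method that updates its task weights by mirror descent on observed loss decreases. Its main theorem gives an $\mathcal O(1/\sqrt T)$ rate of convergence to Pareto stationarity for bounded, smooth, nonconvex losses. We prove this theorem without a regret bound, a comparator, or a second-order expansion of the logarithm. The loss feedback moves the weights only in proportion to the length of the model step, so ordinary descent absorbs its effect up to an $\mathcal O(1/T)$ error. The proof allows every learning rate $\eta\le 1/(KL)$ and improves the rate to $\mathcal O(1/T)$. We also examine the lower bounds used in the analysis. The original rate needs no lower bound on the weights, but it cannot hold uniformly if the lower bound on the losses is dropped.

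## 1 INTRODUCTION

Multi-Task Learning (MTL) fits one model to $K$ losses, usually by descending along a weighted sum of their gradients. Choosing the weights by an $\alpha$-fair criterion (Ban & Ji, 2024) takes $K$ backward passes per step. ROWA (Anonymous, 2026) avoids this cost with a multiplicative update that uses only loss values.

The authors of ROWA derive the update from regret minimization. Their Theorem 1 reflects this origin: it contains a comparator $\boldsymbol u$, a difference of KL divergences, and the restriction

$$\eta\le \frac{1}{LK\left(3+4\delta_1^{-1}(2K^2/9+4)\right)},\tag{1}$$

where $\delta_1$ is a small constant. Stationarity, however, only requires some convex combination of the gradients to be small, and fixed weights already achieve that. This suggests a question:

*Does the convergence of ROWA follow simply from how little its weights move?*

We show that it does. Our contributions are the following.

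- We prove both claims of the ROWA theorem from the descent lemma and elementary scalar inequalities. The same argument replaces Eq. (1) by $\eta\le1/(KL)$ and gives the rate $\mathcal O(1/T)$.
- We clarify the role of the two small constants in the theorem. These supplementary results are not used in the main proof.

## 2 RELATED WORKS

Two kinds of convergence proof for dynamic task weights are relevant here.

**Comparator-oriented analyses.** These proofs telescope a fixed combination of the losses and use the weight update to compare it with the current combination. Chen et al. (2023) and Zhang et al. (2025) do this for projected updates. The latter obtain $\mathcal O(\epsilon^{-2})$ complexity for deterministic MGDA and for a variant based on loss differences. Chayti et al. (2026) treat entropic updates.

For ROWA, this route needs a regret inequality, a lower bound on the cost of the current weights, and an upper bound on the cost of the comparator. The logarithmic cost does not telescope, so its second-order remainder must also be controlled. The formulation and theorem of Anonymous (2026) point to this route. Their proof is in an appendix that was not available to us, so our comparison rests on their main text.

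**Drift-oriented analyses.** These proofs telescope the current weighted loss and pay for each change of weights using a bound on the losses. We take this device from Zhou et al. (2022), the closest precedent for our argument; see also Ye et al. (2024, Appendix A.3). The stability of exponential weights is likewise standard; see, e.g., Chayti et al. (2026, Lemma 4.7).

A uniform drift bound would leave an error of first order in the weight stepsize $\beta$. What we add is the observation that the loss-driven part of ROWA's drift is proportional to the model step. Completing a square then reduces its cost to order $\beta^2$.

**Notations.** Bold letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean norm, and $\odot$ is the entrywise product. We write $\mathcal W=\{\boldsymbol w\in\mathbb R_+^K:\sum_iw_i=K\}$ and $D_{KL}(\boldsymbol u\,\|\,\boldsymbol w)=\sum_iu_i\log(u_i/w_i)$.

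## 3 PRELIMINARIES

### 3.1 THE ROWA ITERATION

Let $\boldsymbol L=(l_1,\dots,l_K)$ be the losses on $\mathbb R^d$, with $K\ge2$. Fix $\alpha\in(0,\infty]$, $\tau>0$, and a positive preference vector $\boldsymbol r$ with $\sum_ir_i=1$. Put $\boldsymbol c(\theta)=\texttt{softmax}(\boldsymbol r\odot\boldsymbol L(\theta)/\tau)\odot\boldsymbol r$, so that $\sum_ic_i(\theta)\le\|\boldsymbol r\|_\infty\le1$.

Let $\eta,\beta>0$ and $\xi\ge0$. Starting from $\theta_1$ and a positive $\boldsymbol w_1\in\mathcal W$, ROWA updates the model by

$$\theta_{t+1}=\theta_t-\eta\boldsymbol d_t,\qquad \boldsymbol d_t=\boldsymbol G_t\boldsymbol w_t=\sum_iw_{i,t}\nabla l_i(\theta_t).$$

Its cost vector is $\boldsymbol p_t-\boldsymbol s_t$, where the *progress* and the *target* are

$$p_{i,t}=\frac{l_i(\theta_t)}{\eta}\big(\log l_i(\theta_t)-\log l_i(\theta_{t+1})\big),\qquad s_{i,t}=\xi\left(\frac{c_i(\theta_t)}{w_{i,t}}\right)^{1/\alpha}.$$

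In closed form, the mirror descent step is

$$w_{i,t+1}=\frac{w_{i,t}\,e^{\beta(s_{i,t}-p_{i,t})}}{Z_t},\qquad Z_t=\frac1K\sum_jw_{j,t}\,e^{\beta(s_{j,t}-p_{j,t})}.\tag{2}$$

This is the iteration of Anonymous (2026, Section 4.1), to which their theorem refers. Their practical variant, which uses Adam and rescaled costs, is not considered here. We abbreviate

$$\sigma_t=\langle\boldsymbol w_t,\boldsymbol s_t\rangle=\xi\,\mathbf 1^\top\big(\boldsymbol c(\theta_t)^{1/\alpha}\odot\boldsymbol w_t^{1-1/\alpha}\big),\qquad S_T=\frac1T\sum_{t=1}^T\sigma_t,\qquad E_T=\frac1T\sum_{t=1}^T\|\boldsymbol d_t\|^2.$$

### 3.2 HYPOTHESES AND CONVENTIONS

**Assumption 1.** Each $l_i$ takes values in $[0,C)$ and has an $L$-Lipschitz gradient, where $L>0$.

The original statement also contains two arbitrarily small constants $\delta_1,\delta_2>0$, whose roles it does not spell out. From their positions in Eq. (1) and in the constant $\Phi$ below, we read them as floors for the two singular terms of the cost:

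$$\text{(F1)}\quad l_i(\theta_t)\ge\delta_1,\qquad\qquad\text{(F2)}\quad w_{i,t}\ge\delta_2,\qquad\text{for all } i \text{ and } t\le T+1.$$

A loss floor is also the convention in FAMO (Liu et al., 2023), where it is enforced by shifting the losses. Section 5 shows that (F2) can be removed and that (F1) cannot simply be omitted.

Asymptotic statements refer to $T\to\infty$ with $K,L,C,\eta,\alpha,\tau,\boldsymbol r,\boldsymbol w_1,\delta_1,\delta_2$ fixed. Thresholds on $T$ depend only on these quantities and on the constants in the schedules for $\beta$ and $\xi$. Terms inside $\mathcal O(\cdot)$ count with their absolute values (see Remark 2).

The only optimization result we use is the descent lemma (Nesterov, 2004, Section 1.2.3): if $\nabla f$ is $\Lambda$-Lipschitz and $0<h\le1/\Lambda$, then

$$f(\theta-h\nabla f(\theta))\le f(\theta)-\tfrac h2\|\nabla f(\theta)\|^2.\tag{3}$$

## 4 THE PROPOSED PROOF

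Section 4.1 proves one explicit inequality, and Section 4.2 obtains the theorem by substituting the stepsizes.

### 4.1 THE THREE STEPS

**Lemma 1.** *Suppose that Assumption 1 and (F1) hold, that $\eta\le1/(KL)$, and that $\beta s_{i,t}\le1$ for all $i$ and $t\le T$. With $B=C\sqrt{2LC}/\delta_1$,*

$$E_T\le\frac{4KC}{\eta T}+\left(\frac{4\beta KCB}{\eta}\right)^2+\frac{8\beta C}{\eta}\,S_T.\tag{4}$$

*Proof.* **Step 1) Progress is bounded by the model step.** Apply Eq. (3) to $l_i$ with $h=1/L$. Since $0\le l_i<C$, this gives $\|\nabla l_i\|\le\sqrt{2LC}$ everywhere. The logarithm is $\delta_1^{-1}$-Lipschitz on $[\delta_1,\infty)$, so

$$|p_{i,t}|\le\frac{C}{\eta\delta_1}\sqrt{2LC}\,\|\theta_{t+1}-\theta_t\|=B\|\boldsymbol d_t\|.\tag{5}$$

**Step 2) No weight shrinks by much.** By Eq. (5) and $e^x\le1+2x\le e^{2x}$ on $[0,1]$,

$$Z_t\le e^{\beta B\|\boldsymbol d_t\|}\,(1+2\beta\sigma_t/K)\le e^{\beta B\|\boldsymbol d_t\|+2\beta\sigma_t/K}.$$

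Put $\varepsilon_t=2\beta(B\|\boldsymbol d_t\|+\sigma_t/K)$. Then Eqs. (2) and (5) give

$$w_{i,t+1}\ge w_{i,t}\,e^{\beta s_{i,t}-\varepsilon_t}\ge(1-\varepsilon_t)\,w_{i,t}.\tag{6}$$

**Step 3) Descent absorbs the drift.** Let $F_t=\sum_iw_{i,t}\,(C-l_i(\theta_t))\in[0,KC]$. Then

$$\begin{aligned}
F_{t+1}&\ge\sum_iw_{i,t}\,(C-l_i(\theta_{t+1}))-KC\varepsilon_t\\
&\ge F_t+\frac\eta2\|\boldsymbol d_t\|^2-2\beta KCB\|\boldsymbol d_t\|-2\beta C\sigma_t\\
&\ge F_t+\frac\eta4\|\boldsymbol d_t\|^2-\frac{4(\beta KCB)^2}{\eta}-2\beta C\sigma_t.
\end{aligned}$$

The first line uses Eq. (6) and $0\le C-l_i\le C$. The second applies Eq. (3) to $\sum_iw_{i,t}l_i$, whose gradient is $KL$-Lipschitz and equals $\boldsymbol d_t$ at $\theta_t$. The third uses $2xy\le\frac4\eta x^2+\frac\eta4y^2$. Summing over $t\le T$ and multiplying by $4/(\eta T)$ gives Eq. (4). ∎

**Remark 1.** The form of $\boldsymbol p_t$ and the floor (F1) enter only through Eq. (5). The lemma therefore holds unchanged if (F1) is replaced by adding $\delta_1$ inside both logarithms. It also holds, with $B=\sqrt{2LC}/\delta$, under the weaker condition $l_i(\theta_{t+1})\ge\delta\,l_i(\theta_t)>0$ for a fixed $\delta\in(0,1]$. This follows from $|\log a-\log b|\le|a-b|/\min\{a,b\}$.

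### 4.2 FINITE-TIME PARETO STATIONARITY

Following Anonymous (2026), define $\boldsymbol v_t=\boldsymbol w_t/K$, $\Delta_{D_{KL}}=D_{KL}(\boldsymbol u\,\|\,\boldsymbol w_1)-D_{KL}(\boldsymbol u\,\|\,\boldsymbol w_{T+1})$, and

$$\Phi=\begin{cases}\|\boldsymbol r\|_\infty^{1/\alpha}K^{1-1/\alpha},&\alpha\ge1,\\[2pt] \|\boldsymbol r\|_\infty^{1/\alpha}\delta_2^{1-1/\alpha},&0<\alpha<1.\end{cases}$$

Eqs. (7) and (8) below are the two claims of their Theorem 1.

**Theorem 1.** *Suppose that Assumption 1, (F1) and (F2) hold. Let $\eta\le1/(KL)$, which includes every $\eta$ satisfying Eq. (1), and let $\beta=\mathcal O(1/(K\sqrt T))$. Then, for every $\xi\ge0$ and $\boldsymbol u\in\mathcal W$,*

$$\frac1T\sum_{t=1}^T\|\boldsymbol G_t\boldsymbol w_t\|^2\le2S_T+\mathcal O\!\left(\frac{K\Delta_{D_{KL}}+\xi^2+K^2L^2C^2}{\sqrt T}\right).\tag{7}$$

*If $\xi=\mathcal O(1/\sqrt T)$, then*

$$\frac1T\sum_{t=1}^T\|\boldsymbol G_t\boldsymbol v_t\|^2=\mathcal O\!\left(\frac{\Phi}{K^2\sqrt T}+\frac{\Delta_{D_{KL}}}{K\sqrt T}+\frac{L^2C^2}{\sqrt T}\right).\tag{8}$$

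*Moreover, both bounds hold without the terms in $\Delta_{D_{KL}}$, and the left side of Eq. (8) is $\mathcal O(1/T)$.*

*Proof.* Step 1 gives $E_T\le2K^2LC$, so Eq. (7) is immediate if $\xi^2/\sqrt T\ge2K^2LC$. Otherwise $\xi=\mathcal O(T^{1/4})$, and $\beta s_{i,t}\le\beta\xi\delta_2^{-1/\alpha}\le1$ for large $T$. Lemma 1 then gives, for large $T$,

$$E_T\le\mathcal O(1/T)+\mathcal O(1/\sqrt T)\,S_T\le\frac{K^2L^2C^2}{\sqrt T}+2S_T.\tag{9}$$

This proves Eq. (7), with implied constant $1$.

Next, $\sigma_t\le\xi\Phi$. For $\alpha\ge1$, this is Hölder's inequality with $\sum_ic_i\le\|\boldsymbol r\|_\infty$ and $\sum_iw_{i,t}=K$. For $\alpha<1$, it follows from $w_{i,t}^{1-1/\alpha}\le\delta_2^{1-1/\alpha}$ and $\sum_ic_i^{1/\alpha}\le(\sum_ic_i)^{1/\alpha}$.

Hence $\xi=\mathcal O(1/\sqrt T)$ implies $S_T=\mathcal O(\Phi/\sqrt T)$. Dividing Eq. (9) by $K^2$ proves Eq. (8), and the first inequality in Eq. (9) gives $E_T=\mathcal O(1/T)$. ∎

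The improvement concerns the order in $T$. The $\mathcal O(1/T)$ constant depends on $\eta$ and $\delta_1$ as shown in Eq. (4), so we make no claim about short horizons.

**Remark 2.** The quantity $\Delta_{D_{KL}}=\sum_iu_i\log(w_{i,T+1}/w_{i,1})$ is linear in $\boldsymbol u$. Its coefficients cannot all have the same strict sign, so it vanishes for some $\boldsymbol u\in\mathcal W$.

It can also be negative, and its sign may be kept. By (F2), $|\Delta_{D_{KL}}|\le K\log(K/\delta_2)$, while Eq. (9) uses only $\mathcal O(1/T)$ of the term $K^2L^2C^2/\sqrt T$. The signed term $aK\Delta_{D_{KL}}/\sqrt T$ can thus be added to the right side of Eq. (9) for any constant $0<a\le L^2C^2/(2\log(K/\delta_2))$. A larger $a$ only requires a larger constant in front of $K^2L^2C^2$.

## 5 ABLATION OF THE HYPOTHESES

We now remove each floor in turn. The proofs are in Appendices A and B.

**1) Removing the weight floor.** The target pushes small weights upward, and this is enough to recover the original claims.

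**Proposition 1.** *Eqs. (7) and (8) hold without (F2), for any value of $\delta_2$ in $\Phi$ and without the terms in $\Delta_{D_{KL}}$. If $\xi=\mathcal O(1/\sqrt T)$, then $E_T=\mathcal O(1/T)$ for $\alpha\ge1$ and $E_T=\mathcal O(T^{-(1+\alpha)/2})$ for $0<\alpha<1$.*

**2) Removing the loss floor.** A zero loss makes the update undefined. A tiny positive loss can make the weights oscillate for the rest of the run.

**Proposition 2.** *Let $K=2$, $d=1$, $\alpha=1$ and $\boldsymbol w_1=(1,1)$. For any $\eta\in(0,\frac12)$, $\beta,\xi>0$ and $T\ge5$, there are strictly positive losses satisfying Assumption 1 with $L=1$ and $C=4$, and a starting point $\theta_1$, such that $E_T>1$.*

Take $\beta=1/(2\sqrt T)$ and $\xi=1/\sqrt T$, and choose $\boldsymbol u$ with $\Delta_{D_{KL}}=0$. Proposition 2 then shows that Eq. (8) cannot hold uniformly over the losses allowed by Assumption 1 alone, however small $\eta$ is.

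## 6 CONCLUSION

The convergence theorem for ROWA follows from a Lipschitz bound on the loss feedback, a one-step bound on the weights, and the descent lemma. This argument also enlarges the range of learning rates and gives an $\mathcal O(1/T)$ rate. It uses only the size of the feedback, so the fairness properties of ROWA require a separate analysis.

## REFERENCES

Anonymous. ROWA: A low-complexity adaptive weight framework for multi-task learning. Under review for *ICLR 2027*, 2026.

Hao Ban and Kaiyi Ji. Fair resource allocation in multi-task learning. In *International Conference on Machine Learning*, 2024.

El Mahdi Chayti, Alireza Mirrokni, and Martin Jaggi. Geometry-aware multi-objective optimization: Norm-constrained oracles with entropic weight updates. *arXiv:2610.13773*, 2026.

Lisha Chen, Heshan Fernando, Yiming Ying, and Tianyi Chen. Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. *arXiv:2305.20057*, 2023.

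Bo Liu, Yihao Feng, Peter Stone, and Qiang Liu. FAMO: Fast adaptive multitask optimization. In *Advances in Neural Information Processing Systems*, 2023.

Yurii Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

Feiyang Ye, Baijiong Lin, Xiaofeng Cao, Yu Zhang, and Ivor Tsang. A first-order multi-gradient algorithm for multi-objective bi-level optimization. *arXiv:2401.09257*, 2024.

Qi Zhang, Peiyao Xiao, Shaofeng Zou, and Kaiyi Ji. MGDA converges under generalized smoothness, provably. In *International Conference on Learning Representations*, 2025.

Shiji Zhou, Wenpeng Zhang, Jiyan Jiang, Wenliang Zhong, Jinjie Gu, and Wenwu Zhu. On the convergence of stochastic multi-objective gradient manipulation and beyond. In *Advances in Neural Information Processing Systems*, 2022.

## A PROOF OF PROPOSITION 1

As in Theorem 1, we may assume $\xi=\mathcal O(T^{1/4})$. If $\xi=0$ or $\alpha=\infty$, then $s_{i,t}=\xi$ and that proof does not need (F2). So let $\xi>0$ and $\alpha<\infty$.

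We have $\|\boldsymbol d_t\|\le D:=K\sqrt{2LC}$ and $c_i(\theta)\ge c_0:=e^{-C/\tau}\min_jr_j/K$. Put $\nu=\min\{1,1/\alpha\}$ and $\kappa=\min\{\frac12,(c_0/2)^{1/\alpha}\}$. Choose a constant $A$, independent of $T,\beta,\xi$, such that

$$A^{-\alpha}\le\min_iw_{i,1},\qquad 2BD/A+2A^{-\alpha\nu}\le\kappa.$$

Set $M=A(1+\xi)$ and $m=(\xi/M)^\alpha\le A^{-\alpha}$. For large $T$ we have $\beta M\le1$.

We show by induction that $w_{i,t}\ge m$ for all $i$. This holds at $t=1$. If it holds at time $t$, then

$$s_{i,t}=M\left(\frac{c_i(\theta_t)\,m}{w_{i,t}}\right)^{1/\alpha}\le M\left(\frac m{w_{i,t}}\right)^{\nu}\le M,\qquad\frac{\sigma_t}K\le M\sum_i\frac{w_{i,t}}K\left(\frac m{w_{i,t}}\right)^\nu\le Mm^\nu,\tag{10}$$

where the last step is Jensen's inequality. Thus $\beta s_{i,t}\le1$, and Eq. (6) applies at time $t$ with

$$\varepsilon_t\le2\beta(BD+Mm^\nu)\le\beta M\kappa\le\tfrac12.$$

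If $w_{i,t}\ge2m$, then $w_{i,t+1}\ge(1-\varepsilon_t)w_{i,t}\ge m$. If $w_{i,t}<2m$, then $\beta s_{i,t}\ge\beta M\kappa\ge\varepsilon_t$, so $w_{i,t+1}\ge w_{i,t}\ge m$. This completes the induction.

Lemma 1 therefore applies and gives Eq. (9), hence Eq. (7). If $\xi=\mathcal O(1/\sqrt T)$, Eq. (10) gives

$$S_T\le KM(\xi/M)^{\min\{\alpha,1\}}=\mathcal O\big(T^{-\min\{\alpha,1\}/2}\big).$$

The first inequality in Eq. (9) now yields the stated rates. Both are $o(1/\sqrt T)$, so Eq. (8) follows. ∎

## B PROOF OF PROPOSITION 2

For $\rho\in(0,1)$, take $l_1(\theta)=\rho+1-\cos\theta$ and $l_2(\theta)=2-\sin\theta$. By the intermediate value theorem, some $\theta_1\in(-1,0)$ satisfies $\theta_1=\eta(\sin\theta_1-\cos\theta_1)$. This choice gives $\theta_2=0$.

Let $\rho\downarrow0$ with everything else fixed. Then $p_{1,1}\to+\infty$, while $p_{2,1}$ and $\boldsymbol s_1$ stay bounded. Hence $\boldsymbol w_2\to(0,2)$.

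Define $x_2=0$ and

$$x_{t+1}=\begin{cases}x_t+2\eta\cos x_t,&t\text{ even},\\ x_t-2\eta\sin x_t,&t\text{ odd}.\end{cases}$$

Since $2\eta<1$, both maps are strictly increasing and send $(0,\pi/2)$ into itself. As $x_3=2\eta$, we have $x_t\in(0,\pi/2)$ for all $t\ge3$.

We claim that, for each $t\ge2$, $\theta_t\to x_t$ and $\boldsymbol w_t$ tends to $(0,2)$ for even $t$ and to $(2,0)$ for odd $t$. Suppose this holds at time $t$. Then $\theta_{t+1}\to x_{t+1}\in(0,\pi/2)$, so both losses at $\theta_{t+1}$ stay away from zero and $\boldsymbol p_t$ stays bounded. Let $c_0$ be as in Appendix A. For the task $i$ with $w_{i,t}\to0$,

$$w_{i,t}\,e^{\beta s_{i,t}}\ge w_{i,t}\,e^{\beta\xi c_0/w_{i,t}}\to\infty.$$

The same quantity stays bounded for the other task. By Eq. (2), $w_{i,t+1}\to2$, which proves the claim.

For even $t$ we have $0\le x_t<x_{t+1}<\pi/2$, and therefore

$$\|\boldsymbol d_t\|^2+\|\boldsymbol d_{t+1}\|^2\to4\cos^2x_t+4\sin^2x_{t+1}\ge4.$$

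It follows that $\liminf_{\rho\downarrow0}E_T\ge4\lfloor(T-1)/2\rfloor/T>1$ for $T\ge5$. Any sufficiently small $\rho$ gives the required losses. ∎
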